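# Prompt Interference over a Whole Training Run: How Much Pass@1 Can Pass@k Optimization Lose?

Claude

*Autonomous unpublished manuscript*

## Abstract

Barakat et al. showed that one pass@$k$ gradient step can lower pass@1 when hard prompts interfere negatively with the rest. We determine how large this loss can become along the entire gradient flow. By Jensen's inequality, a pass@1 error of $\eta$ never grows beyond $\eta^{1/k}$. For every two-action log-linear policy class, we prove that this exponent is attained if and only if $k\ge 1/\rho$, where $\rho$ is an explicit max-margin index of the features. For arbitrary smooth policies with negative interference at most $\varepsilon$, we find the exact worst-case loss in the limit $k\to\infty$, $k\varepsilon\to\lambda$. A nearly perfect policy stays nearly perfect if $\lambda<1$, but its pass@1 can fall to $1/2$ at $\lambda=1$ and to $1/5$ at $\lambda=2$. Two almost orthogonal prompts attain these values. Capping the weights of hard prompts leaves this law unchanged, whereas a floor on the weights of easy prompts reduces the dependence on $k$ to a logarithm.

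## 1 Introduction

**Pass@$k$ training and interference.** Training a language model to succeed at least once in $k$ attempts can reduce its single-attempt accuracy [10, 11]. Barakat, Chakraborty, Pahwa and Bedi [1] explain this by *prompt interference*. The pass@$k$ gradient concentrates on rarely solved prompts, and these may pull the shared parameters against the other prompts. They give a value of $k$ beyond which the two gradients conflict, under a separation assumption. They also prove that one small step then lowers pass@1.

**What one step leaves open.** That threshold is only sufficient, and the certified loss is small. As [1, Appendix B] notes, the weights change during training. A damaged prompt regains weight and pushes back, so one might expect weak interference to cause only weak damage.

> *Over a whole run, how much pass@1 can be lost, and at which $k$ does the worst case become possible?*

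**Key insight.** The push back can come too late. An easy prompt with log-odds $z>0$ has a gradient of order $e^{-kz}$. A hard prompt with log-odds $-s$ has a gradient of order $e^{-s}$. The hard prompt can therefore control the update from as far down as $s\approx kz$. If each unit of its climb costs the easy prompt $\rho$ units, the total cost is $k\rho z$. This uses up all of $z$ when $k\rho\ge1$. The main work is to show that no arrangement of many prompts lowers this threshold.

Our contributions are the following.

- **An exact threshold in $k$.** For each feature map, $k\rho\ge1$ is necessary and sufficient for the worst possible error exponent (Theorem 4.1).
- **A guarantee for all time.** For any smooth policy with weak negative interference, we bound every prompt's success probability from below throughout training (Theorem 5.1).
- **A matching example.** Two prompts attain this bound asymptotically, constants included. The resulting law is discontinuous at $k\varepsilon=1$ (Theorem 5.2).
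- **Caps and floors.** Clipping large weights does not improve the law. Raising small weights does (Proposition 5.3).

**Relation to permanent loss.** He et al. [4] give sharp conditions for every prompt to be solved in the limit of infinite training. In their theory a larger $k$ helps. We study the lowest point of the run, where a larger $k$ hurts. Our two-prompt example lies in the regime where they guarantee eventual success. Appendix A gives details.

## 2 Preliminaries

**Objective and flow.** There are $n$ prompts with distribution $\mu$. Prompt $i$ has success probability $p_i(\theta)=\sigma(z_i(\theta))$, where $\sigma(z)=1/(1+e^{-z})$ and the log-odds $z_i$ are $C^2$ in $\theta$. Let
$$J_k=\sum_i\mu_i\big(1-(1-p_i)^k\big),\qquad w_k(p)=k(1-p)^{k-1}.$$
For a weight function $w$, we consider the flow
$$\dot\theta=\sum_j\mu_jw(p_j)\nabla p_j=\sum_j\mu_jg(z_j)\nabla z_j,\qquad g(z):=w(\sigma(z))\sigma(z)\sigma(-z),\tag{1}$$
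on its interval of existence. Unless stated otherwise, $w=w_k$ with $k\ge2$. Then $\dot\theta=\nabla J_k$, and $g(z)=k\sigma(z)\sigma(-z)^k$ satisfies
$$2^{-(k+1)}k\,e^{-\max(-z,kz)}\le g(z)\le k\,e^{-\max(-z,kz)}.\tag{2}$$

**The Jensen bound.** Since $J_k$ is nondecreasing along the flow,
$$(1-J_1(\theta_t))^k\le1-J_k(\theta_t)\le1-J_k(\theta_0)\le1-J_1(\theta_0).\tag{3}$$
An initial pass@1 error $\eta$ thus never exceeds $\eta^{1/k}$. Under pass@1 training it never exceeds $\eta$.

**Log-linear policies.** A policy is *log-linear* if $z_i(\theta)=b_i+\langle\phi_i,\theta\rangle$ for nonzero features $\Phi=(\phi_1,\dots,\phi_n)$. We start at $\theta_0=0$, so $b$ describes the base model. This is the two-action model of [1, Appendix C], with general features and base model.

## 3 Measuring Cumulative Interference

Call a nonempty set $S$ of prompts *feasible* if some $v$ satisfies $\langle\phi_j,v\rangle\ge1$ for all $j\in S$. Let $v_S$ be the unique such vector of least norm. The optimality conditions give
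$$v_S=\sum_{j\in S}\alpha_j\phi_j,\qquad\alpha_j\ge0,\qquad\langle\phi_j,v_S\rangle=1\ \text{ whenever }\alpha_j>0.\tag{4}$$

**Definition 3.1 (Interference index).** With $x_+=\max(x,0)$, let
$$\rho=\rho(\Phi):=\max_{S\text{ feasible}}\ \max_i\ \big(-\langle\phi_i,v_S\rangle\big)_+.$$

Thus $\rho$ is the most log-odds that a prompt can lose when a group of prompts gains one unit by the shortest parameter change. Two unit features with inner product $-\varepsilon$ have $\rho=\varepsilon$.

For general policies we use $K_{ij}(\theta)=\langle\nabla z_i,\nabla z_j\rangle$, which has the same sign as the interference kernel of [1].

**Definition 3.2 (Weak interference).** A trajectory has *$(\varepsilon,\Lambda)$-weak interference* if there is a fixed nonnegative matrix $B$, with zero diagonal and row sums at most $\varepsilon$, such that along the trajectory
$$K_{ij}\ge-B_{ij}K_{jj}\quad\text{and}\quad0<K_{jj}\le\Lambda K_{ii}\qquad\text{for all }i,j.$$

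Positive interference is unrestricted, and the kernel may change during training.

**Lemma 3.3.** *Consider a log-linear policy.*

*(i) If $\rho<1$, then $0$ is not in the convex hull of the features.*

*(ii) Weak interference with $\varepsilon<1$ implies $\rho\le\varepsilon/(1-\varepsilon)$.*

## 4 The Exact Threshold in $k$

Fix $\Phi$. The worst error reachable from an initial error $\eta$ is
$$E_k(\eta):=\sup\big\{1-J_1(\theta_t):\ 1-J_1(\theta_0)\le\eta\big\},$$
where the supremum is over prompt distributions $\mu$, base models $b$ and times $t\ge0$.

**Theorem 4.1 (Exact threshold).** *For every $\Phi$ and every $k\ge2$, as $\eta\to0$,*
$$E_k(\eta)=\eta^{1/k+o(1)}\qquad\text{if and only if}\qquad k\rho\ge1.$$
*More precisely, $\eta^{\overline\beta+o(1)}\le E_k(\eta)\le\eta^{\underline\beta-o(1)}$, where*
$$\overline\beta=\frac1k+\Big(1-\frac1k\Big)(1-k\rho)_+,\qquad\underline\beta=\frac1k+\Big(1-\frac1k\Big)\Big(\frac{(1-k\rho)_+}{1+\rho}\Big)^{2^{n-1}}.$$
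*If $k\rho>1$, then $E_k(\eta)=\Theta(\eta^{1/k})$.*

**Discussion.** The threshold of [1, Proposition 4.5] is a sufficient condition for conflict at a checkpoint, and it depends on success probabilities and prompt masses. The threshold $1/\rho$ concerns the whole run, is also necessary, and depends only on the features.

**Almost orthogonal features are not safe.** Let $\phi_1,\dots,\phi_N$ be orthonormal. Add a unit vector $\phi_0$ with $\langle\phi_0,\phi_j\rangle=-1/(2N)$ for each $j\ge1$. The Gram matrix is within $1/(2\sqrt N)$ of the identity in operator norm. Yet $S=\{1,\dots,N\}$ shows that $\rho\ge1/2$. Every $k\ge2$ therefore attains the worst exponent.

**Proof idea.** For the lower bound, we choose the damaged final state and run the flow backward, where it is stable. For the upper bound, we rescale log-odds by $\log(1/\eta)$ and pass to a limit. When $k\rho<1$, the limit moves only in the directions $v_S$, driven alternately by easy and by hard prompts. We bound both the number of alternations and the damage done by each.

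## 5 Pass@1 Degradation under Weak Interference

### 5.1 A guarantee for the whole run

The next result holds for any smooth parameterization and any response space.

**Theorem 5.1 (Bound for all time).** *Assume $(\varepsilon,\Lambda)$-weak interference with $\varepsilon\le1/10$. For every prompt $i$ with $\mu_i>0$, every $q\in(0,p_i(\theta_0)]$ and every $t\ge0$,*
$$z_i(\theta_t)\ge\log\frac q{1-q}-\frac{\varepsilon}{1-5\varepsilon}\left[1+\Big(1+\frac1k\Big)\log\frac{\Lambda}{\mu_i\,q(1-q)^k}\right].$$

### 5.2 The sharp law

If $k$ is large and $k\varepsilon\approx\lambda$, the right side is close to $\log\big(q(1-q)^{\lambda-1}\big)$. Over $q\le p$, this is largest at $q=\min(p,1/\lambda)$. Define
$$\Psi_\lambda(p):=\frac{q(1-q)^{\lambda-1}}{1+q(1-q)^{\lambda-1}},\qquad q=\min(p,1/\lambda),$$
and extend $\Psi_\lambda$ continuously to $[0,1]$.

**Theorem 5.2 (Sharp degradation law).** *Fix $\lambda>0$ and let $k\to\infty$.*

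*(a) For any policies with $(\varepsilon,\Lambda)$-weak interference, where $k\varepsilon\to\lambda$ and $\log(n\Lambda)=o(k)$,*
$$\inf_tJ_1(\theta_t)\ge\sum_i\mu_i\Psi_\lambda(p_i(\theta_0))-o(1).$$

*(b) Take two prompts with unit features, inner product $-\lambda/k$ and masses $(1-1/k,\,1/k)$. For every $p\in(0,1)$ there are log-linear base models with*
$$J_1(\theta_0)\to p\qquad\text{and}\qquad\inf_tJ_1(\theta_t)\to\Psi_\lambda(p).$$

*Hence the worst-case loss of pass@1 converges to $\max_{p\in[0,1]}\big(p-\Psi_\lambda(p)\big)$.*

For a nearly perfect base model the law has a jump:
$$\Psi_\lambda(1)=\begin{cases}1,&\lambda<1,\\[2pt]1/2,&\lambda=1,\\[2pt]\dfrac{(\lambda-1)^{\lambda-1}}{\lambda^\lambda+(\lambda-1)^{\lambda-1}},&\lambda>1.\end{cases}$$

**Table 1.** The lowest reachable pass@1, $\Psi_\lambda(p)$, evaluated from the formula.

| Initial success | $\lambda=0.1$ | $\lambda=0.5$ | $\lambda=1$ | $\lambda=2$ | $\lambda=3$ |
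|---|---|---|---|---|---|
| $p=0.7$ | 0.674 | 0.561 | 0.412 | 0.200 | 0.129 |
| $p=0.9$ | 0.877 | 0.740 | 0.474 | 0.200 | 0.129 |
| $p\to1$ | 1 | 1 | 0.500 | 0.200 | 0.129 |

**Discussion.** In part (b), the cosine between the prompts and the mass of the hard prompt both tend to zero. Since $g\le1$, we also have $\langle\nabla J_k,\nabla J_1\rangle\ge-\lambda/(4k)$ at every parameter. The loss certified by the one-step bound of [1, Proposition 4.6] therefore tends to zero, while the loss over the run is a constant. As $\Psi_\lambda(1)\sim1/(e\lambda)$ for large $\lambda$, this constant can be arbitrarily close to one.

### 5.3 Caps and floors

Clipping the weights is among the remedies suggested in [1]. Its effect depends on which side is clipped.

**Proposition 5.3.**

*(i) Theorem 5.2 holds unchanged for the capped weights $w=\min(w_k,c_k)$, for any caps $c_k\ge1$.*

*(ii) Let $w=\max(w_k,\omega)$ with $\omega\in(0,1]$. Under $(\varepsilon,\Lambda)$-weak interference with $\varepsilon\le1/10$, for all $t\ge0$,*
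$$J_1(\theta_t)\ge J_1(\theta_0)-\varepsilon\Big(5+\log\frac{kn\Lambda}{\omega}\Big).$$

The flow in (ii) ascends $\sum_i\mu_i\int_0^{p_i}w$, which is uniformly within $\omega$ of $J_k$. With $\omega=1/k$, both this discrepancy and the pass@1 loss vanish in the regime of Theorem 5.2.

> **Practical implications.**
>
> (i) Compare negative interference with $1/k$. A small cosine alone does not certify safety.
>
> (ii) Eventual success on every prompt does not make intermediate checkpoints safe.
>
> (iii) Keep a small positive weight on solved prompts.

## 6 Conclusion and Future Work

The worst-case pass@1 cost of pass@$k$ training is governed by the product of $k$ and the strength of negative interference. The critical value of this product is one, both for a fixed feature map and in the limit of weak interference. It remains open to find the exact error exponent below the threshold and the corresponding laws for sampled gradients.

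## Appendix A. Related Work

**Long-run behavior.** After [1], the closest work is He et al. [4]. They also compare the two exponential tails of the update, and they use the vectors $v_S$ to decide which prompts survive infinite training. For one-token prompts and the rule whose mean is proportional to the pass@$k$ gradient, their criterion for permanent loss (Theorem B.1) requires $\rho>k$. Their Theorem 3 guarantees eventual success when the normalized margin is at least $1/(2k+1)$. Our threshold is the reciprocal one, $\rho\ge1/k$, and the margin in Theorem 5.2(b) tends to $1/\sqrt2$. Their limit theorems therefore do not detect the losses studied here.

**Max-margin limits.** That exponential tails select max-margin directions goes back to Soudry et al. [9]. Xiao and Jia [12] approximate logistic gradient descent from large initialization by paths driven by the samples of smallest margin, using the total gradient weight as a clock. Appendix C.3 uses the same kind of rescaling. Their loss is convex. Our gradient decays in both tails, so control can pass back and forth between easy and hard prompts, and these changes must be counted.

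**Interference and forgetting.** Schaul et al. [7] connect interference to plateaus, and Qu et al. [6] study it between easy and hard reasoning problems. Decugis et al. [2] analyze prompt weights and transfer through log-odds. Huang et al. [5] prove that REINFORCE can temporarily lose coverage of the optimal response on one tabular prompt, while its expected reward increases. Shen et al. [8] document forgetting on a fixed training set and reduce it by replay. Replay and the retesting of solved prompts [3] are practical relatives of the weight floor.

## Appendix B. Limitations

Our results concern exact gradient flow and worst-case base models. The examples carry over to sufficiently small step sizes, by convergence of Euler's method on a finite horizon. The upper bounds are proved only for the flow. Theorem 4.1 is restricted to log-linear log-odds, and its two exponents differ when $0<k\rho<1$. We do not claim that the losses are permanent.

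The example in Theorem 5.2(b) uses a prompt whose initial success probability is exponentially small in $k$. Its run is correspondingly long, and this is unavoidable. For unit features, (7) and (8) below show that log-odds fall by only $O(\varepsilon\log(2+kt))$ up to time $t$. Normalizing the gradient changes the clock but not the path. A sampled estimator, however, would rarely see that prompt's signal.

## Appendix C. Proofs

### C.1 Proof of Lemma 3.3

(i) Suppose $\sum_{j\in T}a_j\phi_j=0$ with all $a_j>0$ and $T$ nonempty and minimal. Then $|T|\ge2$. Let $i\in T$ have the smallest coefficient and put $S=T\setminus\{i\}$. By minimality, $0\notin\operatorname{conv}\{\phi_j:j\in S\}$, so $S$ is feasible. Then $a_i\langle\phi_i,v_S\rangle\le-\sum_{j\in S}a_j\le-a_i$, which gives $\rho\ge1$.

(ii) In (4), put $u_j=\alpha_j\|\phi_j\|^2$, with $u_j=0$ outside $S$. Every $i$ satisfies $\langle\phi_i,v_S\rangle\ge u_i-\varepsilon\max_ju_j$. At a maximizer of $u$ the left side equals $1$, so $\max_ju_j\le1/(1-\varepsilon)$. Substituting this back proves the claim. ∎

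### C.2 Proof of Theorem 4.1: Lower bound

**Lemma C.1 (Backward construction).** *Suppose $\rho>0$, and choose $S$ and $i$ with $\langle\phi_i,v\rangle=-\rho$, where $v=v_S$. Let $M=\max_j\|\phi_j\|$, $\nu\in(0,1)$, $\delta\in(0,1]$ and $y_0<y_1$. Assume*
$$\frac{11kM^2\|v\|^2}{\nu}\int_0^{(y_1-y_0)/\rho}e^s\,\sigma(\delta-y_0-\rho s)^k\,ds<\delta.\tag{5}$$
*Then there are $\mu$, $b$ and $T$ with $\mu_i=1-\nu$, $|b_i-y_1|\le\delta$ and $z_i(\theta_T)=y_0$.*

*Proof.* Note that $i\notin S$. Remove from $S$ the indices with $\alpha_j=0$. By (4), $\sum_j\alpha_j=\|v\|^2$. Set $\mu_j=\nu\alpha_j/\|v\|^2$ on $S$, set $\mu_i=1-\nu$, and give all other prompts mass zero. Put $s_0=1+\log k$ and
$$F(x)=\sum_{j\in S}\mu_j\,g(-s_0+\langle\phi_j,x\rangle)\,\phi_j.$$
Let $x(\tau)$ solve the reversed flow
$$x'=-F(x)-\mu_i\,g(y_0+\langle\phi_i,x\rangle)\,\phi_i,\qquad x(0)=0.$$
Without the last term, the solution is $\bar x(\tau)=-s(\tau)v$, where
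$$s'=\nu\,g(-s_0-s)/\|v\|^2,\qquad s(0)=0.$$
On $(-\infty,-\log k]$, the function $g(z)=ke^z(1+e^z)^{-(k+1)}$ is increasing and at least $ke^z/4$. Hence
$$s'\ge\frac{\nu e^{-s}}{11\|v\|^2}.\tag{6}$$
Let $T$ be the time at which $s=(y_1-y_0)/\rho$.

While $M\|x-\bar x\|\le\delta$, every argument of $g$ in $F(x)$ and $F(\bar x)$ is at most $-\log k$. Monotonicity then gives $\langle F(x)-F(\bar x),x-\bar x\rangle\ge0$. Also $y_0+\langle\phi_i,x\rangle\ge y_0+\rho s-\delta$. Using $g(z)\le k\sigma(-z)^k$, we obtain
$$\|x(\tau)-\bar x(\tau)\|\le kM\int_0^\tau\sigma\big(\delta-y_0-\rho s(\tau')\big)^k\,d\tau'.$$
Change variables using (6). By (5), $M\|x-\bar x\|$ cannot reach $\delta$ on $[0,T]$.

Finally, set $b_i=y_0+\langle\phi_i,x(T)\rangle$ and $b_j=-s_0+\langle\phi_j,x(T)\rangle$ for $j\in S$. Then $\theta_t=x(T-t)-x(T)$ solves (1) and has the stated properties. ∎

We now prove the lower bound. If $\rho=0$, take $t=0$. Otherwise let $L=\log(1/\eta)$ and apply Lemma C.1 with $\nu=\eta/2$, $\delta=1$ and $y_1=L+2$. The initial error is at most $\eta/2+e^{-L-1}\le\eta$. The left side of (5) is at most
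$$Ce^{L-ky_0}\int_0^{(y_1-y_0)/\rho}e^{(1-k\rho)s}\,ds,$$
where $C$ depends only on $\Phi$ and $k$. For a large constant $C'\ge2$, choose
$$y_0=\begin{cases}L/k+C',&k\rho>1,\\(L+\log L)/k+C',&k\rho=1,\\(1-(k-1)\rho)L+C',&k\rho<1.\end{cases}$$
The integral is respectively $O(1)$, $O(L)$ and $O(e^{(1-k\rho)(k-1)L})$, uniformly in $C'$. In each case the whole expression is $O(e^{-kC'})$, so (5) holds. Also $y_0<y_1$ for large $L$.

The error at time $T$ is at least $(1-\nu)\sigma(-y_0)\ge e^{-y_0}/4$. This equals $\eta^{\overline\beta+o(1)}$, and it is $\Omega(\eta^{1/k})$ when $k\rho>1$. ∎

### C.3 Proof of Theorem 4.1: Upper bound

For $k\rho\ge1$, the upper bound is (3). Assume from now on that $k\rho<1$. Put
$$c=\Big(\frac{1-k\rho}{1+\rho}\Big)^{2^{n-1}},\qquad\gamma=\operatorname{dist}(0,\operatorname{conv}\Phi).$$
Lemma 3.3 gives $\gamma>0$. We first study the possible limits of rescaled trajectories.

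**Limit paths.** Fix a nonempty set $P$ of prompts, and numbers $m_j\ge0$ and $Z_j(0)$ for $j\in P$. Let $U_j$, $j\in P$, be nondecreasing functions on $[0,\infty)$ with $U_j(0)=0$ and $\sum_jU_j(r)=r$. Define the Lipschitz functions
$$\Theta=\sum_jU_j\phi_j,\qquad Z_j=Z_j(0)+\langle\phi_j,\Theta\rangle,\qquad A_j=m_j+\max(-Z_j,kZ_j),\qquad A=\min_{j\in P}A_j.$$
We call this a *limit path* if each $U_j$ is constant on every interval where $A_j>A$.

Prompt $j$ is *active* at $r$ if $A_j(r)=A(r)$. It is *hard* if $Z_j(r)<0$ and *easy* if $Z_j(r)>0$. Write $N(r)$ for the active set. By continuity, $N(r')\subseteq N(r)$ for $r'$ near $r$. Note also that $\|\Theta(r)-\Theta(r')\|\ge\gamma|r-r'|$ for all $r,r'$.

**Lemma C.2.** *Consider a limit path, a prompt $i\in P$ and $R\in(0,\infty]$. Suppose that on $[0,R)$ we have $A\ge1$ and $Z_i>0$, and that $Y:=A_i-1$ is bounded there. Then $R<\infty$ and $Y(R)\ge cY(0)$.*

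*Proof.*

**Step 1: The velocity.** We claim that at almost every $r$, one of the following holds.

- **(H)** All active prompts are hard, $A'\le-\gamma^2$, and $Z_j'\ge-\rho|A'|$ for all $j$.
- **(E)** All active prompts are easy, $A'\ge\gamma^2$, and $Z_j'\ge-(\rho/k)A'$ for all $j$.

Take $r>0$ at which all the functions above are differentiable. The numbers $\pi_j=U_j'(r)$ form a probability vector supported on $N(r)$, and
$$\sum_j\pi_jZ_j'=\|\Theta'\|^2\ge\gamma^2.$$
For active $j$, the function $A_j-A$ has a minimum at $r$, so $A_j'=A'$. If $A'=0$, then $Z_j'=0$ for every active $j$. (When $Z_j(r)=0$, use $|Z_j|\le A_j-m_j$.) This contradicts the display, so $A'\ne0$. In particular no active prompt has $Z_j(r)=0$, since $A_j$ would have a minimum there.

Active hard prompts thus have $Z_j'=-A'$, and active easy prompts have $Z_j'=A'/k$. Let $S$ be the set of active prompts with $Z_j'>0$. It is nonempty, and its members share a derivative $a\ge\gamma^2$. They are hard with $a=|A'|$ if $A'<0$, and easy with $a=A'/k$ if $A'>0$. Any other active prompt has $Z_j'\le-a/k$.

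The vector $x=\Theta'/a$ has inner product $1$ with each feature in $S$, so $S$ is feasible. Moreover, $\langle\phi_j,v_S\rangle\ge\langle\phi_j,x\rangle$ for every active $j$. For $j\in S$ this follows from the definition of $v_S$. For active $j\notin S$ it holds strictly, because $-\rho>-1/k$.

Summing with coefficients $\pi_j/a$ gives $\langle x,v_S\rangle\ge\|x\|^2$, and hence $\|x\|\le\|v_S\|$. By uniqueness, $x=v_S$. The strict case therefore cannot occur, so $S=N(r)$. Finally $Z_j'=a\langle\phi_j,v_S\rangle\ge-a\rho$ for all $j$, which proves the claim.

**Step 2: Valleys.** Call $r>0$ a *valley* if $A$ has a local minimum at $r$, not necessarily strict. We claim that some active prompt then has $Z_j(r)=0$.

Suppose not. Near $r$, the prompts of $N(r)$ keep their signs. If they are all hard or all easy, Step 1 makes $A$ strictly monotone near $r$, a contradiction. Otherwise, near $r$ write $A=\min(A^H,A^E)$, where the two terms are the minima of $A_j$ over the hard and the easy members of $N(r)$. Almost everywhere near $r$:

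- in case (H), $(A^H)'=-|A'|$ and $(A^E)'\ge-k\rho|A'|$;
- in case (E), $(A^E)'=A'$ and $(A^H)'\le(\rho/k)A'$.

So $A^E-A^H$ is strictly increasing, and it vanishes at $r$. Just to the right of $r$, only hard prompts are active and $A$ strictly decreases. This is again a contradiction.

*Label* each valley by one active prompt $j$ with $Z_j=0$. The value of $A$ at that valley is $m_j$. On an interval with no interior valley, the continuous function $A$ strictly increases and then strictly decreases, where either part may be empty.

**Step 3: Isolated valleys are upward crossings.** Let $r$ be an isolated valley and let $j$ be any active prompt with $Z_j(r)=0$. Then $A$ strictly decreases just before $r$ and strictly increases just after. So (H) holds almost everywhere just before $r$, and (E) just after.

For $r'<r$ close to $r$, integrating (H) gives
$$kZ_j(r')\le k\rho\,(A(r')-m_j)<A(r')-m_j.$$
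Since $A_j\ge A$, this forces $Z_j(r')<0$. For $r'>r$ close to $r$, integrating (E) gives
$$-Z_j(r')\le(\rho/k)(A(r')-m_j)<A(r')-m_j,$$
which forces $Z_j(r')>0$. Thus $Z_j$ crosses zero upward at $r$. We deduce the following.

> $(*)$ If valleys $r_1<r_2$ share the label $j$, and all valleys in $[r_1,r_2]$ are isolated, then some valley between them has $A<m_j$.

Otherwise $A\ge m_j$ on $[r_1,r_2]$. Every zero of $Z_j$ in that interval is then a valley at which $j$ is active, and hence an upward crossing. These zeros are isolated, so there are finitely many, and they include $r_1$ and $r_2$. But two consecutive zeros cannot both be upward crossings.

**Step 4: Valleys do not accumulate in $(0,\infty)$.** Suppose they do, and choose an accumulation point $r_0>0$ with $|N(r_0)|$ minimal. The values of $A$ at valleys lie in the finite set $\{m_j\}$. Hence there is an open interval $I\ni r_0$ on which:

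- every valley has value $A(r_0)$;
- $N(r)\subseteq N(r_0)$;
- every $Z_j$ that is nonzero at $r_0$ keeps its sign.

Suppose a valley $r\in I\setminus\{r_0\}$ has $N(r)=N(r_0)$. Then $A_j(r)=A_j(r_0)$, and hence $Z_j(r)=Z_j(r_0)$, for every $j\in N(r_0)$. All other $U_j$ are constant on $I$, so
$$\|\Theta(r)-\Theta(r_0)\|^2=\sum_j\big(U_j(r)-U_j(r_0)\big)\big(Z_j(r)-Z_j(r_0)\big)=0.$$
This contradicts $\gamma>0$.

Every valley in $I\setminus\{r_0\}$ therefore has a smaller active set, and is isolated by the choice of $r_0$. Infinitely many of them lie on one side of $r_0$, and two of these share a label. By $(*)$, $I$ contains a valley of value less than $A(r_0)$, a contradiction.

**Step 5: Counting valleys.** All valleys are now known to be isolated. An interval whose valleys use at most $d$ labels contains at most $2^d-1$ valleys. Indeed, among the labels that occur, one with the smallest $m_j$ occurs only once, by $(*)$. Induction applies on each side of that occurrence.

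Since $Z_i>0$, the label $i$ does not occur in $(0,R)$. The valleys thus cut $(0,R)$ into at most $2^{n-1}$ intervals, and on each of them $A$ rises and then falls. As $1\le A\le1+Y$ is bounded and $|A'|\ge\gamma^2$, we get $R<\infty$.

**Step 6: The loss on one interval.** Let $[r_1,r_3]$ be one of these intervals, with $A$ largest at $r_2$. Both the rise and the fall of $A$ are at most $A(r_2)-1\le Y(r_2)$. Since $Y'=kZ_i'$, cases (E) and (H) give respectively
$$Y(r_2)\ge Y(r_1)-\rho Y(r_2),\qquad Y(r_3)\ge Y(r_2)-k\rho Y(r_2).$$
Hence $Y(r_3)\ge\frac{1-k\rho}{1+\rho}Y(r_1)$. Multiplying over the intervals proves the lemma. ∎

**Passing to the limit.** Suppose the upper bound fails. Then there are $c'\in(0,c)$ and a sequence of instances with $\eta\to0$ such that
$$1-J_1(\theta_0)\le\eta,\qquad1-J_1(\theta_T)\ge\eta^\beta,\qquad\beta=\tfrac1k+\big(1-\tfrac1k\big)c'<1.$$
We pass to subsequences freely. Some fixed prompt $i$ has $\mu_i(1-p_i(\theta_T))\ge\eta^\beta/n$. Put
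$$L=\log(1/\eta),\qquad Z_j=z_j/L,\qquad m_j=\log(1/\mu_j)/L\in[0,\infty],$$
and define $A_j$ and $A$ from these as above, with the minimum over all prompts. Since $e^{-z_+}/2\le\sigma(-z)\le e^{-z_+}$, the quantity $m_i+(Z_i)_+$ is at least $1-o(1)$ at time $0$ and at most $\beta+o(1)$ at time $T$. We may assume $m_i\to m\le\beta$.

Let $Y=m_i+kZ_i-1$ and $H=(k-1)(1-m)>0$. At time $0$ we have $Y\ge H-o(1)$. At time $T$,
$$Y\le(k-1)(c'-m)+o(1)\le c'H+o(1).$$
Fix constants $Y_0<H$ and $Y_1$ with $c'H<Y_1<cY_0$. Restart each trajectory at the last time $Y=Y_0$ before $Y$ first reaches $Y_1$. From that time on, define
$$U_j=\frac1L\int\mu_jg(z_j)\,dt,$$
and use $r=\sum_jU_j$ as the clock. This clock tends to infinity, since otherwise $\theta$ would stay bounded and $dr/dt$ would stay bounded away from zero. Let $R_\eta$ be the clock value at which $Y$ first reaches $Y_1$. On $[0,R_\eta]$ we have $Y_1\le Y\le Y_0$. For small $\eta$, it follows that $Z_i\ge Y_1/k$ and $A_i=1+Y$ there.

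The $U_j$ are 1-Lipschitz in $r$, so we may assume they converge locally uniformly. The $Z_j$ are uniformly Lipschitz, so we may assume $R_\eta\to R\in(0,\infty]$. For each $j$, we may also assume that either $A_j(0)\to\infty$ or $(m_j,Z_j(0))$ has a finite limit. Let $P$ be the set of prompts of the second kind. It contains $i$. By (2),
$$\frac{dU_j}{dr}\le2^{k+1}e^{-L(A_j-A)}.$$
Thus $U_j\to0$ for $j\notin P$, and the limit is a limit path on $P$.

By (3), $\mu_jg(z_j)\le k(1-J_k)\le k\eta$. Together with (2), this gives $A\ge1$ in the limit. Lemma C.2 now yields $R<\infty$ and $Y_1=Y(R)\ge cY_0$, contradicting the choice of $Y_1$. This proves the upper bound. Since $\underline\beta>1/k$ when $k\rho<1$, the equivalence in Theorem 4.1 follows. ∎

### C.4 Proof of Theorem 5.1: Bound for all time

We prove a version for general weights. Theorem 5.1 is the case $w=w_k$, $\ell=k$ and $y=\log(q/(1-q))$.

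**Lemma C.3.** *Let $w$ be continuous, positive and nonincreasing on $(0,1)$. Suppose $h:=g/k$ satisfies $h(z)\le\min(e^z,e^{-\ell z})$ for some $\ell\ge1$. Assume $(\varepsilon,\Lambda)$-weak interference with $\varepsilon\le1/10$. If $\mu_i>0$ and $y\le z_i(\theta_0)$, then for all $t\ge0$,*
$$z_i(\theta_t)\ge y-\varepsilon D,\qquad D:=\frac1{1-5\varepsilon}\Big[1+\Big(1+\frac1\ell\Big)\log\frac\Lambda{\mu_ih(y)}\Big].$$

*Proof.*

**Step 1: Progress within a time window.** Define $u_j$ by $\dot u_j=a_jh(z_j)$, where $a_j=k\mu_jK_{jj}$. By (1) and weak interference,
$$\dot z_j\ge\dot u_j-\sum_lB_{jl}\dot u_l.\tag{7}$$
A change of clock preserves (7) and multiplies all $a_j$ by a common positive function.

Consider a window of length at most $\tau$ on which all $a_j\le C$, where $s:=\log(C\tau)\ge0$. Write $\Delta u_j$ for the increase of $u_j$ over the window, and let $I=[-s,s/\ell]$.

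When $z_j\notin I$, we have $h(z_j)\le e^{-s}$. These times contribute at most $1$ to $\Delta u_j$. For the other times, note that $\int\mathbf 1\{z_j\in I\}\dot z_j\,dt\le|I|$, since this integral is the increment of $z_j$ clipped to $I$. By (7), these times contribute at most $|I|+\varepsilon\max_l\Delta u_l$. Therefore
$$(1-\varepsilon)\max_j\Delta u_j\le1+(1+1/\ell)\log(C\tau).\tag{8}$$

**Step 2: Choosing the window.** Change the clock so that $a_i\equiv1$. Then all $a_j\le C:=\Lambda/\mu_i$. Take $\tau=e^{2\varepsilon D}/h(y)$. The right side of (8) is at most $(1-5\varepsilon)D+4\varepsilon D$. So $\max_j\Delta u_j\le D$, and on every window of length at most $\tau$,
$$\Delta z_i\ge\Delta u_i-\varepsilon D.\tag{9}$$

**Step 3: The prompt recovers within one window.** Suppose $z_i(t)<y-\varepsilon D$, and let $t_0$ be the last earlier time with $z_i=y$. By (9), $t>t_0+\tau$, and $z_i\in[y-\varepsilon D,\,y]$ on $[t_0,t_0+\tau]$.

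The function $h(z)e^{-z}=w(\sigma(z))\sigma(-z)^2/k$ is nonincreasing. Hence $h(z_i)\ge h(y)e^{-\varepsilon D}$ on this window, and $\Delta u_i\ge e^{\varepsilon D}>\varepsilon D$. By (9), $z_i(t_0+\tau)>y$, a contradiction. ∎

### C.5 Proof of Theorem 5.2: Sharp degradation law

(a) Fix $0<\delta<\min(1/2,1/\lambda)$. Write $p_i^0=p_i(\theta_0)$, and ignore prompts of mass zero. If $p_i^0\ge\delta$, apply Theorem 5.1 with $q=\min(p_i^0,1/\lambda,1-\delta)\in[\delta,1-\delta]$. Uniformly in $i$ and $t$,
$$z_i(\theta_t)\ge\log\big(q(1-q)^{\lambda-1}\big)-4\varepsilon\log(\Lambda/\mu_i)-o(1).$$
Since $\sigma$ is $1/4$-Lipschitz,
$$p_i(\theta_t)\ge\Psi_\lambda\big(\min(p_i^0,1-\delta)\big)-\varepsilon\log(\Lambda/\mu_i)-o(1).$$
If $p_i^0<\delta$, then $p_i(\theta_t)\ge\Psi_\lambda(p_i^0)-\delta$, because $\Psi_\lambda(p)\le p$.

Average over $i$, using $\varepsilon\sum_i\mu_i\log(\Lambda/\mu_i)\le\varepsilon\log(n\Lambda)=o(1)$. Then let $\delta\to0$, using the continuity of $\Psi_\lambda$.

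(b) Put $\varepsilon=\lambda/k$ and $y_p=\log(p/(1-p))$. By the definition of $\Psi_\lambda$,
$$y_*:=\log\frac{\Psi_\lambda(p)}{1-\Psi_\lambda(p)}=\max_{y\le y_p}\big(y+\lambda\log\sigma(-y)\big)<y_p.$$
Fix $0<\delta<\min(1,y_p-y_*)$. We apply Lemma C.1 with $i=1$, $S=\{2\}$, $\rho=\varepsilon$, $\nu=1/k$, $y_0=y_*+2\delta$ and $y_1=y_p+\delta$.

In (5), put $y=y_0+\varepsilon s-\delta$, so that $y\le y_p$. The integrand equals
$$\exp\Big(\frac{y+\lambda\log\sigma(-y)-y_*-\delta}{\varepsilon}\Big)\le e^{-\delta k/\lambda}.$$
The left side of (5) is thus $O(k^3e^{-\delta k/\lambda})$, and (5) holds for large $k$. The resulting base model satisfies $y_p\le b_1\le y_p+2\delta$ and
$$J_1(\theta_T)\le\sigma(y_*+2\delta)+1/k.$$
Let $\delta\to0$ sufficiently slowly with $k$. Then $J_1(\theta_0)\to p$ and $\limsup_k\inf_tJ_1(\theta_t)\le\Psi_\lambda(p)$. The example has $(\varepsilon,1)$-weak interference, so part (a) gives the reverse inequality. ∎

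### C.6 Proof of Proposition 5.3: Caps and floors

(i) The capped weight is nonincreasing and satisfies $w_k/k\le w\le w_k$. Lemma C.3 applies with $\ell=k$. Its bound changes by $O(\varepsilon\log k)=o(1)$, so part (a) of Theorem 5.2 is unchanged.

The capped $g$ is the minimum of two functions that increase on $(-\infty,-\log k]$, so it also increases there. The proof of Lemma C.1 therefore goes through, with one extra factor $k$ in the denominator of (6) and on the left of (5). In part (b), that left side becomes $O(k^4e^{-\delta k/\lambda})$, which still tends to zero.

(ii) Here $\omega e^{-|z|}/(4k)\le h(z)\le e^{-|z|}$. Apply Lemma C.3 with $\ell=1$ and $y=z_i(\theta_0)$. This gives
$$z_i(\theta_t)\ge y-4\varepsilon|y|-d_i,\qquad d_i=2\varepsilon+4\varepsilon\log\frac{4k\Lambda}{\mu_i\omega}.$$
Since $\sigma'(z)\le\min(1/4,e^{-|z|})$ and $4\varepsilon\le0.4$,
$$p_i(\theta_0)-p_i(\theta_t)\le4\varepsilon|y|e^{-0.6|y|}+\frac{d_i}4\le\varepsilon\Big(5+\log\frac{k\Lambda}{\mu_i\omega}\Big).$$
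Averaging over $i$ and using $\sum_i\mu_i\log(1/\mu_i)\le\log n$ completes the proof. ∎
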